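# A Short Proof of the Peng–Wong Strong Convergence Theorem for a Modified Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Wong proved the strong convergence of a shrinking projection extragradient scheme in a Hilbert space. The scheme finds a common solution, assumed to exist, of three problems: a monotone generalized equilibrium problem with an inverse strongly monotone perturbation, a monotone Lipschitz variational inequality, and a fixed point problem for nonexpansive mappings satisfying the NST-condition (I). We give a short proof under their assumptions on the data and the parameters. One inequality controls all the auxiliary sequences, and the limit is identified by continuity and one comparison point. The proof uses no weak convergence and no subsequences. It quotes only the characterization of the metric projection and the existence lemma needed to define the scheme.

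**Key words.** Shrinking projection method; Extragradient method; Generalized equilibrium problem; NST-condition; Strong convergence.

**Mathematics subject classification:** 47J25, 47H05, 47H09.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. Given $F:C\times C\to\mathbb R$ and $B:C\to H$, the *generalized equilibrium problem* asks for a point $v\in C$ with

$$F(v,y)+\langle Bv,y-v\rangle\ge 0,\qquad \forall y\in C. \tag{1.1}$$

We write $GEP(C,F,B)$ for its solution set. The case $F=0$ is the *variational inequality* for $B$, with solution set $VI(C,B)$. The case $B=0$ is the equilibrium problem of Blum and Oettli [3]. For a mapping $S$, we write $\mathrm{Fix}(S)$ for its set of fixed points.

Takahashi and Takahashi [14] approximated solutions of (1.1) that are also fixed by a nonexpansive mapping. Nadezhkina and Takahashi [9] combined Korpelevich's extragradient step [7] with a hybrid projection step. Takahashi, Takeuchi and Kubota [15] introduced the shrinking projection method. Peng and Wong [11, Theorem 3.1] joined these constructions in one scheme and proved its strong convergence. Their proof estimates four residuals in turn, extracts a weak cluster point, applies Opial's condition, and then recovers norm convergence. It refers to Peng and Yao [12] for the basic estimates, and also for the fact that the cluster point solves (1.1) and the variational inequality.

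Other approaches to shrinking projections are known. Chancelier [4] proved a general theorem whose hypothesis is a condition on weak cluster points. Kimura and Takahashi [6] obtained norm convergence from Mosco convergence of the shrinking sets. Closest to this note are the arguments of Qin, Cho and Kang [13] and, recently, Uba [16], who treat other schemes in Banach spaces and begin by showing that the iterates are Cauchy. They then quote properties of the equilibrium resolvent, and identify the limit by a semicontinuity argument followed by a passage to the limit along line segments.

We prove the theorem of Peng and Wong with all its hypotheses and conclusions retained. We borrow the Cauchy argument and shorten the remaining work in two ways. First, the three displacements within an iteration are bounded together, so the inequality that makes the scheme well defined also gives the convergence of the auxiliary sequences. Second, the equilibrium step is handled entirely by the elementary inequality (2.3) below. Applied at a solution, it gives the required estimate. Applied at one comparison point, it shows that the limit solves (1.1). The individual devices are classical, and their sources are listed in Remark 3.2. The contribution is the short, complete proof that they give together.

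## 2 Preliminaries

All convergence is in norm. If $K\subseteq H$ is nonempty, closed and convex and $x\in H$, the nearest point $P_Kx$ of $K$ to $x$ satisfies

$$\langle x-P_Kx,\;P_Kx-z\rangle\ge0,\qquad\forall z\in K. \tag{2.1}$$

Expanding $\|x-z\|^2$ therefore gives

$$\|x-P_Kx\|^2+\|P_Kx-z\|^2\le\|x-z\|^2,\qquad\forall z\in K. \tag{2.2}$$

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C\times C$. It is *$k$-Lipschitz* if $\|Ax-Ay\|\le k\|x-y\|$ on $C\times C$, and *nonexpansive* if this holds with $k=1$. For $\alpha>0$, a mapping $B:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C\times C$. Such a mapping is $1/\alpha$-Lipschitz, by the Cauchy–Schwarz inequality.

The conditions on $F$ are the usual ones. For all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

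(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $u\in C$, put

$$G(u)=\{g\in H: F(u,y)+\langle g,y-u\rangle\ge0\ \text{ for all } y\in C\}.$$

Thus $v$ solves (1.1) exactly when $Bv\in G(v)$. If $g\in G(u)$ and $h\in G(v)$, take $y=v$ in the first defining inequality and $y=u$ in the second, and add. By (A2),

$$\langle g-h,u-v\rangle\le0. \tag{2.3}$$

The following standard result guarantees that the equilibrium step can be performed.

**Lemma 2.1** (Blum and Oettli [3]; see also [5]). *Suppose that $F$ satisfies (A1)–(A4). For every $r>0$ and $\xi\in H$ there is $u\in C$ with $F(u,y)+\frac1r\langle y-u,u-\xi\rangle\ge0$ for all $y\in C$, that is, with $(u-\xi)/r\in G(u)$.*

Finally, let $\{S_n\}$ be a sequence and $\Gamma$ a family of nonexpansive self-mappings of $C$ with $\bigcap_n\mathrm{Fix}(S_n)=\bigcap_{T\in\Gamma}\mathrm{Fix}(T)\neq\emptyset$. Following [10, 15], we say that $\{S_n\}$ satisfies the *NST-condition (I) with $\Gamma$* if every bounded sequence $\{t_n\}\subseteq C$ with $t_n-S_nt_n\to0$ also has $t_n-Tt_n\to0$ for each $T\in\Gamma$.

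## 3 Main results

The standing assumptions are those of [11]. The bifunction $F$ satisfies (A1)–(A4). The mapping $A:C\to H$ is monotone and $k$-Lipschitz with $k>0$, and $B:C\to H$ is $\alpha$-inverse strongly monotone. The families $\{S_n\}$ and $\Gamma$ are as in the preceding paragraph, and $\{S_n\}$ satisfies the NST-condition (I) with $\Gamma$. Lastly,

$$\Omega=\bigcap_{n=1}^\infty\mathrm{Fix}(S_n)\cap VI(C,A)\cap GEP(C,F,B)\neq\emptyset .$$

**Theorem 3.1** (Peng and Wong [11]). *Let the parameters satisfy*

$$0<a\le\lambda_n\le b<1/k,\qquad 0\le\alpha_n\le c<1,\qquad 0<\gamma\le r_n\le e<2\alpha .$$

*Starting from $x_1=x\in C$ and $C_1=C$, define, for $n\ge1$,*

$$\begin{cases}
u_n\in C,\quad F(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=P_C(u_n-\lambda_nAu_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)S_nP_C(u_n-\lambda_nAy_n),\\
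C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_{n+1}}x .
\end{cases}\tag{3.1}$$

*The scheme is well defined, and each of $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, $\{z_n\}$ converges in norm to $P_\Omega x$, the unique point of $\Omega$ nearest to $x$.*

**Proof.** Write

$$t_n=P_C(u_n-\lambda_nAy_n),\qquad g_n=Bx_n+\frac{u_n-x_n}{r_n}.$$

The first line of (3.1) says that $g_n\in G(u_n)$. Given $x_n\in C$, such a point $u_n$ exists by Lemma 2.1 with $r=r_n$ and $\xi=x_n-r_nBx_n$.

*Step 1. An inequality for one iteration.* Let $v\in\Omega$ and $d=Bx_n-Bv$. Apply (2.3) to $g_n\in G(u_n)$ and $Bv\in G(v)$, and split $u_n-v=(x_n-v)-(x_n-u_n)$. This gives

$$\langle x_n-u_n,u_n-v\rangle\ge r_n\langle d,u_n-v\rangle\ge r_n\big(\alpha\|d\|^2-\|d\|\,\|x_n-u_n\|\big)\ge-\frac{e}{4\alpha}\|x_n-u_n\|^2, \tag{3.2}$$

where the last step minimizes the quadratic in $\|d\|$. Next, (2.1) and $\langle Ay_n,y_n-v\rangle\ge\langle Av,y_n-v\rangle\ge0$ give

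$$\begin{aligned}
\langle u_n-y_n,y_n-t_n\rangle&\ge\lambda_n\langle Au_n,y_n-t_n\rangle,\\
\langle u_n-t_n,t_n-v\rangle&\ge\lambda_n\langle Ay_n,t_n-v\rangle\ge\lambda_n\langle Ay_n,t_n-y_n\rangle .
\end{aligned}\tag{3.3}$$

The two lower bounds in (3.3) add up to

$$\lambda_n\langle Au_n-Ay_n,y_n-t_n\rangle\ge-\frac{bk}{2}\big(\|u_n-y_n\|^2+\|y_n-t_n\|^2\big).$$

Put $D_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-t_n\|^2$ and $\delta=\min\{1-\frac e{2\alpha},\,1-bk\}>0$. Expand $\|x_n-v\|^2$ through the point $u_n$, then $\|u_n-v\|^2$ through $t_n$, then $\|u_n-t_n\|^2$ through $y_n$. The cross terms are the left sides of (3.2) and (3.3), so

$$\begin{aligned}
\|x_n-v\|^2-\|t_n-v\|^2
&=D_n+2\langle x_n-u_n,u_n-v\rangle+2\langle u_n-t_n,t_n-v\rangle+2\langle u_n-y_n,y_n-t_n\rangle\\
&\ge\delta D_n .
\end{aligned}$$

Since $\|S_nt_n-v\|\le\|t_n-v\|$ and $\|\cdot\|^2$ is convex, we conclude that

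$$\|z_n-v\|^2\le\alpha_n\|x_n-v\|^2+(1-\alpha_n)\|t_n-v\|^2\le\|x_n-v\|^2-(1-c)\delta D_n. \tag{3.4}$$

*Step 2. The sequences have a common limit.* The condition $\|z_n-z\|\le\|x_n-z\|$ is an affine inequality in $z$, and by (3.4) it holds on $\Omega$. By induction, every $C_n$ is closed, convex and contains $\Omega$, so the scheme is well defined. As $x_n=P_{C_n}x$ for all $n\ge1$, (2.2) gives

$$\|x_n-z\|^2\le\|x-z\|^2-\|x-x_n\|^2,\qquad\forall z\in C_n. \tag{3.5}$$

Taking $z\in\Omega$ shows that $\|x-x_n\|^2$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Let $x_n\to w\in C$.

Since $\|z_n-x_{n+1}\|\le\|x_n-x_{n+1}\|$, we have $z_n\to w$. Now (3.4) forces $D_n\to0$, so $u_n$, $y_n$ and $t_n$ also tend to $w$.

*Step 3. The limit is $P_\Omega x$.* We have $\|S_nt_n-x_n\|\le\|z_n-x_n\|/(1-c)\to0$, so $t_n-S_nt_n\to0$. The NST-condition and continuity give $Tw=w$ for all $T\in\Gamma$. Hence $w\in\bigcap_n\mathrm{Fix}(S_n)$.

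For $y\in C$, (2.1) gives $\langle Au_n,y-y_n\rangle\ge\lambda_n^{-1}\langle u_n-y_n,y-y_n\rangle$. Since $\lambda_n\ge a$ and $A$ is continuous, we obtain $\langle Aw,y-w\rangle\ge0$ in the limit. Hence $w\in VI(C,A)$.

Lemma 2.1 with $r=1$ and $\xi=w-Bw$ provides $q\in C$ with $Bw+q-w\in G(q)$. By (2.3),

$$\langle g_n-Bw+w-q,\;u_n-q\rangle\le0 .$$

Here $g_n\to Bw$, because $r_n\ge\gamma$ and $B$ is continuous. In the limit, $\|w-q\|^2\le0$. Thus $q=w$ and $Bw\in G(w)$, which means that $w\in GEP(C,F,B)$.

We have shown that $w\in\Omega$. Letting $n\to\infty$ in (3.5) gives $\|x-w\|^2+\|w-v\|^2\le\|x-v\|^2$ for all $v\in\Omega$. So $w$ is the unique point of $\Omega$ nearest to $x$. $\square$

**Remark 3.2.** (i) Estimate (3.2) is the usual computation showing that a forward–backward step is averaged (see [2]), and (3.3) is the computation of Korpelevich [7]. The Cauchy argument in Step 2 appears in [13, 16]. The mapping $-G$ is the monotone operator associated with a bifunction by Aoyama, Kimura and Takahashi [1]. The choice of $q$ comes from the easy half of Minty's characterization of maximal monotonicity [8]. None of these results is assumed above.

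(ii) Compared with [11], the single inequality (3.4) replaces the separate estimates of $\|u_n-y_n\|$, $\|t_n-y_n\|$, $\|Bx_n-Bv\|$ and $\|x_n-u_n\|$. Weak compactness, Opial's condition, the Kadec–Klee property and the arguments imported from [12] are not needed. Compared with the method of [13, 16], the proof also dispenses with firm nonexpansiveness of the resolvent, the semicontinuity and line segment argument, and any prior knowledge that $\Omega$ is closed and convex.

(iii) Conditions (A1), (A3) and (A4) enter only through Lemma 2.1. Monotonicity of $A$ enters only through $\langle Ay_n,y_n-v\rangle\ge0$. The theorem therefore remains true, with the other hypotheses unchanged, if the $k$-Lipschitz mapping $A$ is merely pseudomonotone, meaning that $\langle Av,y-v\rangle\ge0$ implies $\langle Ay,y-v\rangle\ge0$ for $v,y\in C$.

(iv) Step 2 uses the inclusions $C_{n+1}\subseteq C_n$. This note does not treat the two other schemes stated in [11, Theorems 3.2 and 3.3], which have no such nested sets.
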